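# Stable Critical Points: Width of Max Pooling on Point Sets for 3D Shape Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

Each neuron in the max pooling layer of PointNet selects one critical point of the input, and two shapes can be matched by pairing the points that the same neuron selects. The pooled values are stable under perturbation. The selected points, however, can jump. We determine how stable they can be made. For $K$ neurons, clouds of $n$ points in 3D, and Hausdorff noise $\delta$, the smallest worst-case mean displacement is
$$\frac{\sqrt{\min(n,K)}}{K}+\delta ,$$
up to a constant factor at low noise and up to logarithmic factors at every noise level. In dimension $d$ the square root becomes the power $1-1/(d-1)$. The lower bound holds for arbitrary neurons and comes from a fixed-point argument on upper-bound shapes. The upper bounds are attained by continuous piecewise linear neurons. Linear neurons, in contrast, have error at least of order $\sqrt\delta$ on large clouds, however many are used.

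## 1. Introduction

In this paper we study where a max pooling layer attains its maxima. The PointNet of Qi et al. [12] applies $K$ functions to each point of a cloud and keeps the largest value of each. Its authors show that this global feature is determined by at most $K$ *critical points*, and that it does not change when points are added inside an *upper-bound shape*. They read the critical points as a skeleton of the object. In their supplement they match two chairs, and two tables, by pairing the critical points that belong to the same neuron.

Their robustness theory does not explain this application, because it concerns the values of the maxima. When two distant points almost tie, a tiny perturbation moves the critical point from one to the other while the value barely changes. We therefore ask: **if two clouds are close, how close can a network of width $K$ keep their corresponding critical points?**

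Every neuron must jump somewhere. One might hope to stagger the jumps so that only a few neurons are undecided on any given cloud, which would leave a mean error of order $1/K$. This turns out to be possible in the plane and impossible in space. In 3D, every network has an upper-bound shape on which all $K$ neurons are undecided at once, each between points about $1/\sqrt K$ or more apart. We also show that this obstruction and the noise itself account for the whole error, up to logarithms.

Our contributions are the following:

- We prove a lower bound on the correspondence error of every max pooling layer, in every dimension;
- We match it within a constant factor at low noise, using explicit neurons;
- We match it within logarithmic factors for all widths, cloud sizes and noise levels, with critical points that can be placed in any chosen region of the shape;
- We show that linear neurons cannot reach this rate at any width.

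The results hold for any rule that selects the first element of a set under each of $K$ fixed orders, so they also apply to min-hash sampling of noisy geometric data.

## 2. Related Work

**Pooling on Point Sets.** Existing theory treats the pooled vector. *Expressiveness:* [17, 3] study which set functions pooling can represent, and [14] bounds the dimension needed to represent set inclusion. *Stability:* [10] proves Lipschitz bounds for max pooling in the Hausdorff distance. None of these results controls the location of a maximum.

**Stable Orderings.** Qi et al. [12] argue informally that points in several dimensions have no stable ordering. Dym et al. [7] prove that continuous canonicalization under permutations is impossible, and restore continuity with input-dependent weights. For our problem, the discontinuity of one order gives a bound of only about $1/K$. Locality-sensitive orderings [5] are small families of shifted Z-orders, and we borrow their diagonal shifts. Their guarantee is that each pair of points is served by some order, whereas we need each whole cloud to be served by most orders.

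**Correlated Sampling.** Min-hashing [2] selects the first element of a set under a random order, but regards nearby points as unrelated. Geometric rounding schemes [6] are stable in earth mover's distance, in expectation for each fixed pair of inputs. We need one finite family of orders that works for all Hausdorff-close pairs. Our main construction takes from [4, 8] the idea of combining a moving radius with a random ranking of centers, together with its harmonic-sum analysis.

**Topological Arguments.** We use the KKM lemma [9] as in envy-free division [15], with neurons as the players. Lemmas of this type are applied to the stability of rounding in [16].

To our knowledge, the dependence of critical point stability on width has not been studied before.

## 3. Problem Statement

Fix $d\ge2$ and put $D=d-1$. We write $|\cdot|$ for the $\ell_1$ norm, and $\operatorname{dist}$ and $d_H$ for the associated point-to-set and Hausdorff distances. The positive constants $c,C$ depend only on $d$.

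A *cloud* is a nonempty set $S\subseteq[0,1]^d$ with at most $n$ points, where $n\ge2$. A *network* is a list $h=(h_1,\dots,h_K)$ of real functions on the cube, called *neurons*. This is the model in Theorems 1 and 2 of [12], which has no alignment networks.

The critical point $x_j(S)$ is the maximizer of $h_j$ on $S$. Each neuron breaks ties by a total order fixed in advance. For $0<\delta\le1$, the *correspondence error* is
$$\operatorname{err}_h(n,\delta)=\sup_{d_H(S,T)\le\delta}\ \frac1K\sum_{j=1}^K|x_j(S)-x_j(T)| .$$
Our bounds are stated in terms of
$$\nu=\min(n,K),\qquad \varphi=\frac{\nu^{\,1-1/D}}{K},\qquad \varepsilon=\varphi+\delta .$$

The lower bound assumes nothing about the neurons. The upper bounds hold for every choice among tied maximizers. They use continuous piecewise linear neurons, which a ReLU perceptron represents exactly [1].

## 4. Stable Selection from Point Sets

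We first list the properties that drive the analysis (Sec 4.1). We then describe the networks (Sec 4.2) and state the theorems (Sec 4.3).

### 4.1 Properties of Critical Points

- **Determined by orders.** Only the order that a neuron induces on space matters. A point that wins in $S$ also wins in every subset of $S$ containing it.
- **Confined to faces.** An upper-bound shape is cut out by one inequality per neuron, and each neuron is undecided among the points of its own face. The faces cover a boundary of dimension $D$, which is the source of the exponent $1/D$.
- **Traded against time.** If the neurons are snapshots of one monotone process, perturbing the cloud acts like perturbing the time of a snapshot. Only snapshots taken near a change of winner are then unreliable.

### 4.2 Network Architecture

**Sweeps.** A *sweep* on a time interval $I$ is a real function $H$ on $[0,1]^d\times I$ that takes finitely many values and satisfies
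$$H(p,t)\le H(p',t')\quad\text{whenever } t'-t\ge2|p-p'|. \tag{1}$$
Write $H(S,t)=\max_{p\in S}H(p,t)$, which is nondecreasing in $t$. The *neuron at time $t$ with mesh $\eta$* is the piecewise linear interpolation of $H(\cdot,t)$ on a triangulation of the cube whose simplices have diameter at most $\eta$. We use two kinds of sweep.

**Morton Sweep for Low Noise.** Divide $[0,2)^d$ into half-open cells of side $s=2^{-m}\le1/2$. Order the cells first by their last coordinate, which we call the *layer*. Within a layer use the Morton order, which interleaves the binary digits of the other $D$ coordinates. For $t\in[0,s]$, let $H(p,t)$ be the rank of the cell containing $p+(t,\dots,t)$. The rank increases with each coordinate, so (1) holds.

**Priced Sweep for Arbitrary Noise.** Here time is a budget, which a point spends on a multiscale address. Fix an *anchor* $o\in[0,1]^d$ and integers $b\ge2$ and $m\ge1$. Put
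$$r_k=b^{-k},\qquad \alpha=\frac1{3m},\qquad w_k=\alpha r_k,\qquad I=[d,d+3].$$
The *level-$k$ cubes* are the closed grid cubes of side $r_k$ in $[0,1]^d$. An *address* of length $k\le m$ is a list $a=((\ell_1,Q_1),\dots,(\ell_k,Q_k))$, where $\ell_i\ge0$ is an integer and $Q_i$ is a level-$i$ cube. Its *price* at $p$ is
$$F_a(p)=|p-o|+\sum_{i=1}^k\big(\ell_iw_i+\alpha\operatorname{dist}(p,Q_i)\big). \tag{2}$$
The point $p$ *affords* $a$ at time $t$ if $F_a(p)\le t$. On $I$ every point affords the empty address, and only finitely many addresses are ever affordable.

For each address $a$ of length $k-1$ and each $\ell$, choose a ranking $\pi_{a,\ell}$ of the level-$k$ cubes. Order addresses of equal length lexicographically: after a common prefix $a$ the larger $\ell$ wins, and for equal $\ell$ the ranking $\pi_{a,\ell}$ decides.

Let $A_k(S,t)$ be the largest address of length $k$ that some point of $S$ affords at time $t$. Define $H(p,t)$ to be the rank of $A_m(\{p\},t)$ among the affordable addresses. The sum in (2) is $\frac13$-Lipschitz in $p$, so (1) holds.

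### 4.3 Theoretical Analysis

**Unavoidable jumps.** The first theorem gives an error that does not vanish with the noise.

**Theorem 1.** *Every network satisfies $\operatorname{err}_h(n,\delta)\ge c(\varphi+\delta)$. If $n\ge2K$, there are moreover clouds with $d_H(S,T)\le\delta$ such that, for every permutation $\tau$ of the neurons,*
$$\frac1K\sum_{j=1}^K|x_j(S)-x_{\tau(j)}(T)|\ge cK^{-1/D}.$$

The second statement says that the skeleton itself, counted with multiplicity, jumps in earth mover's distance. Matching the critical points differently does not help.

All proofs are in the supplementary material. The idea here is that an upper-bound shape filling half of the cube must have some large face. The KKM lemma turns this into a single shape on which every face is large.

**Optimal networks.** The next two theorems match the lower bound.

**Theorem 2.** *There is a network of $K$ neurons from a Morton sweep such that $\operatorname{err}_h(n,\delta)\le C\varphi$ for all $n$ and all $\delta\le1/(32K^2)$.*

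**Theorem 3.** *For all $K,n,\delta$ and every anchor $o$, there is a network of $K$ continuous piecewise linear neurons such that*

*(a) $\operatorname{err}_h(n,\delta)\le C\varepsilon\log^4(2+1/\varepsilon)$;*

*(b) $|x_j(S)-o|\le2\operatorname{dist}(o,S)+7\varepsilon$ for all $j$ and $S$.*

Part (a) rests on two counts. Under random rankings, the winning cube at scale $r$ changes only about $1/r$ times during a sweep. Because of the anchor term in (2), only about $\min(\nu,r^{-D})$ points of a cloud matter at that scale. Hence about $\max_r r\min(\nu,r^{-D})=\nu^{1-1/D}$ independent sweeps control all clouds simultaneously.

## 5. Design Analysis

**Comparison with Linear Neurons.** The simplest critical points are the extreme points in $K$ directions. They lose a square root in the noise.

**Proposition 4.** *If every $h_j$ is a nonzero linear function and $n\ge C\delta^{-D/2}$, then $\operatorname{err}_h(n,\delta)\ge c\sqrt\delta$, whatever $K$ is.*

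| Neurons | Range | Error |
|---|---|---|
| Arbitrary | all parameters | $\ge c\,\varepsilon$ |
| Linear | $n\ge C/\delta$ | $\ge c\sqrt\delta$ |
| Morton sweep | $\delta\le 1/(32K^2)$ | $\le C\varepsilon$ |
| Priced sweeps | all parameters | $\le C\varepsilon\log^4(2+1/\varepsilon)$ |

Table 1. **Correspondence error in 3D.** Here $\varepsilon=\sqrt{\min(n,K)}/K+\delta$.

**Width for a Target Accuracy.** Suppose that we want error $e$, and that the noise is smaller than $e$ by a sufficiently large polylogarithmic factor. By Theorems 1 and 3, the necessary and sufficient width is, up to logarithms,
$$\min\{\,n^{1-1/D}/e,\ e^{-D}\,\}.$$
For dense clouds in 3D this is $e^{-2}$, while a voxel grid of resolution $e$ has $e^{-3}$ cells. **The required width scales with area.**

**Covering the Shape.** A useful correspondence should reach all parts of an object. Take a fixed $\rho$-dense set of $L\le K$ anchors, divide the neurons evenly among them, and apply Theorem 3 to each group. This multiplies $\varphi$ by at most $2L$. By (b), every point of $S$ is then within $3\rho+14L\varepsilon$ of all critical points of one group. Coverage at a fixed scale therefore does not change the rate.

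## 6. Conclusion

We have determined the optimal stability of PointNet's critical points in terms of width, cloud size and noise. The bounds agree within a constant factor at low noise. In general a factor $\log^4$ remains between them. They are worst-case bounds on the pooling width, and they do not address training or the size of the per-point perceptron. We leave open whether alignment networks, which make the neurons depend on the cloud, can beat Theorem 1.

# Supplementary

## A. Overview

Sec B proves the lower bound. Sec C gives a lemma common to all sweeps, and Secs D and E use it to prove the upper bounds. Sec F treats linear neurons.

## B. Proof of Theorem 1 (Sec 4.3)

We use the KKM lemma [9] in the following form. Let $Z_1,\dots,Z_q$ be closed subsets of the simplex $\{\lambda\in\mathbb R^q_{\ge0}:\sum_j\lambda_j=1\}$. If every $\lambda$ lies in some $Z_j$ with $\lambda_j>0$, then the sets $Z_j$ have a common point.

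Two singletons at distance $\delta$ give $\operatorname{err}_h\ge\delta$. It remains to prove the bound $c\varphi$ and the second statement. Put
$$q=\min(K,\lfloor n/2\rfloor)\ge\nu/3,\qquad \rho=\tfrac12(4dq)^{-1/D}.$$
Choose an integer $M\ge\max(1/\rho,1/\delta)$ and let $\Gamma=\{0,1/M,\dots,1\}^d$. For $j\le q$, let $R_j(x)$ be the position of $x\in\Gamma$ in the order of neuron $j$, with $1$ for its favorite point.

**Step 1: upper-bound shapes.** For $\lambda$ in the simplex put $\sigma(x)=\max_{j\le q}\lambda_j/R_j(x)$. Let $\theta$ be the $\lceil|\Gamma|/2\rceil$-th smallest value of $\sigma$, counted with multiplicity. It is positive and continuous in $\lambda$. The sets
$$\mathcal N=\{x:\sigma(x)\le\theta\},\qquad U=\{x:\sigma(x)\ge\theta\}$$
cover $\Gamma$, and each contains at least half of it. Define the faces
$$B_j=\{x\in\Gamma:\ \lambda_j/R_j(x)\ge\theta,\ \operatorname{dist}(x,\mathcal N)\le1/M\}.$$
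If $B_j$ is nonempty, then $\lambda_j>0$ and
$$R_j(x)\le R_j(y)\qquad\text{for all }x\in B_j,\ y\in\mathcal N. \tag{3}$$

**Step 2: all faces can be large.** Let $Z_j$ be the set of $\lambda$ for which two points of $B_j$ differ by at least $\rho$ in some coordinate. It is a finite union of sets defined by weak inequalities between continuous functions, so it is closed.

Suppose that some $\lambda$ lies in no $Z_j$. Of the $(M+1)^D$ grid lines in a given coordinate direction, each face then meets at most $(\rho M+1)^D$. This is a fraction less than $(2\rho)^D=1/(4dq)$.

Draw $X,Y\in\Gamma$ independently and uniformly. Walk along the grid from $X$ to $Y$, correcting one coordinate after another. Each of the $d$ legs lies on a uniformly distributed grid line of its direction. So the walk meets a face with probability less than $1/4$.

However, with probability at least $1/4$ we have $X\in U$ and $Y\in\mathcal N$. In that case the last point of the walk in $U$ is equal or adjacent to a point of $\mathcal N$, so it lies in a face. This is a contradiction.

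The KKM lemma therefore applies. Fix $\lambda\in\bigcap_jZ_j$.

**Step 3: moving the winners.** Let $B=\bigcup_jB_j$, and let $p_j$ be the winner of neuron $j$ on $B$. It ranks at least as high as the points of $B_j$, so $p_j\in B_j$. By (3) it also wins on $B\cup\mathcal N$. Since $\lambda\in Z_j$, some $y_j\in B_j$ differs from $p_j$ by at least $\rho/2$ in some coordinate.

Tile space by a uniformly shifted grid of half-open cubes of side $\rho/2$. The points $p_j$ and $y_j$ lie in different cubes. Mark each cube independently with probability $\kappa=1/(2d+2)$. Let $B'$ be the part of $B$ in unmarked cubes, and let $p'_j$ be the winner of neuron $j$ on $B'\cup\mathcal N$.

Let $\psi(x)$ be the distance from $x$ to the boundary of its cube if that cube is marked, and $0$ otherwise. Then $\psi$ is $1$-Lipschitz and $0\le\psi\le\rho/4$. The minimum of $d$ independent uniform variables on $[0,\rho/4]$ has mean $\rho/(4d+4)$, so
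$$\mathbb E\,\psi(p_j)=\frac{\kappa\rho}{4(d+1)}.$$
If $p_j$ or $y_j$ lies in an unmarked cube, then $B'$ meets $B_j$. By (3) we then have $p'_j\in B'$, so $\psi(p'_j)=0$. Hence $\mathbb E\,\psi(p'_j)\le\kappa^2\rho/4$, and some outcome satisfies
$$\sum_{j\le q}\big(\psi(p_j)-\psi(p'_j)\big)\ge\frac{q\rho}{16(d+1)^2}\ge c\,\nu^{1-1/D}. \tag{4}$$

**Step 4: two small clouds.** Choose $\bar p_j\in\mathcal N$ within $1/M$ of $p_j$, and set
$$S=\{p_j,p'_j:j\le q\},\qquad T=\{\bar p_j,p'_j:j\le q\}.$$
Both have at most $2q\le n$ points, and $d_H(S,T)\le1/M\le\delta$. Since $S\subseteq B\cup\mathcal N$ and $T\subseteq B'\cup\mathcal N$, we have $x_j(S)=p_j$ and $x_j(T)=p'_j$ for $j\le q$.

As $\psi$ is $1$-Lipschitz, (4) gives $\operatorname{err}_h\ge c\varphi$. If $n\ge2K$, then $q=K$, and the left side of (4) is unchanged when the $p'_j$ are permuted. This proves the second statement. ∎

## C. Trading Noise for Time (Sec 4.2)

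**Lemma 5.** *Let $h$ be the neuron of a sweep at time $t$ with mesh $\eta$. Suppose that $d_H(S,T)\le\zeta$, that $\Delta=2(\zeta+\eta)$, and that the window $[t-\Delta,t+\Delta]$ lies in $I$. Then every maximizer $p$ of $h$ on $T$ satisfies*
$$H(S,t-\Delta)\le H(p,t+2\eta)\le H(S,t+\Delta).$$

*Proof.* For any $y$, the value $h(y)$ is an average of values of $H(\cdot,t)$ at points within $\eta$ of $y$. By (1),
$$H(y,t-2\eta)\le h(y)\le H(y,t+2\eta). \tag{5}$$
Using (1) twice more,
$$H(S,t-\Delta)\le H(T,t-2\eta)\le h(p)\le H(p,t+2\eta)\le H(S,t+\Delta).\qquad∎$$

## D. Proof of Theorem 2 (Sec 4.3)

Choose $s=2^{-m}$ with $1/(4K)<s\le1/(2K)$. Put $\Delta=s/(2K)$ and $\zeta=\eta=\Delta/4$, so that $\delta\le\zeta$. Take the neurons of the Morton sweep at times $t_j=(2j-1)\Delta$. Their windows tile $[0,s]$.

Let $d_H(S,T)\le\delta$, and let $e_j\le1$ be the $\ell_\infty$ distance between $x_j(S)$ and $x_j(T)$. Apply Lemma 5 to the pairs $(S,S)$ and $(S,T)$. After a common translation, both critical points lie in cells whose ranks are between $H(S,t_j-\Delta)$ and $H(S,t_j+\Delta)$.

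For $0\le k\le m$, a *$k$-block* is the set of cells of one layer that lie over one dyadic cube of side $2^{-k}$ in $[0,2)^D$. Each block is an interval of ranks. So $e_j\le2^{-k}$ unless $H(S,\cdot)$ changes its $k$-block during window $j$. We bound the number of such windows in two ways.

- Each point changes its cell at most $d$ times on $[0,s]$. This gives at most $\min(K,dn)\le d\nu$ windows.
- The function $H(S,\cdot)$ is nondecreasing and visits two layers, each with $2^{(k+1)D}$ blocks. This gives at most $2^{(k+1)D+1}$ windows.

Therefore
$$\sum_je_j\le Ks+\sum_{k=1}^m2^{1-k}\min\big(d\nu,\ 2^{(k+1)D+1}\big).$$
For $D\ge2$, split the sum where $2^{kD}$ passes $\nu$. Both parts are geometric, and the total is at most $C\nu^{1-1/D}$. This is the usual length estimate for a space-filling tour [11].

For $D=1$ the cells of a layer are ordered from left to right. Apart from the one window in which the layer changes,
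$$e_j\le s+s\big(H(S,t_j+\Delta)-H(S,t_j-\Delta)\big).$$
The last terms telescope to at most $2$ in each layer, so $\sum_je_j\le Ks+5\le6$.

In both cases, multiplying by $d/K$ proves the theorem. ∎

## E. Proof of Theorem 3 (Sec 4.3)

If $\varepsilon>1/(2d+4)$, take $h_j(p)=-|p-o|$ for all $j$. Then (b) is clear, and (a) holds because the error is at most $d$. Assume from now on that $\varepsilon\le1/(2d+4)$.

**Parameters.** Choose an integer $b$, depending only on $d$, such that
$$b\ge4\beta,\qquad\text{where }\beta=\log_2\big((3b+4)^d+1\big).$$
Put
$$m=\lceil\log_b(1/\varepsilon)\rceil,\qquad G=\lceil m^2\nu^{1-1/D}\rceil,\qquad \eta=r_m\le\varepsilon .$$
We use $G$ priced sweeps with anchor $o$. They differ only in their rankings, which Lemma 8 supplies. Neuron $j$ is taken from sweep number $j\bmod G$ at time $t_j=d+1+j/K$, with mesh $\eta$.

**Lemma 6 (structure of addresses).** *Let $t\in I$ and $1\le k\le m$, and let $a=A_{k-1}(S,t)$.*

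*(i) The address $A_k(S,t)$ extends $a$, and its last integer is $\ell=\lfloor(t-\min_SF_a)/w_k\rfloor$.*

*(ii) If $Q$ is any level-$k$ cube and $p\in S$ affords $(a,(\ell,Q))$ at time $t$, then $\operatorname{dist}(p,Q)<r_k$.*

*Proof.* A prefix of an affordable address is affordable. Every point lies in some level-$k$ cube. So $a$ has an extension with integer $\ell'$ that is affordable in $S$ exactly when $\min_SF_a+\ell'w_k\le t$. This holds for $\ell'=0$, and (i) follows. For (ii),
$$\alpha\operatorname{dist}(p,Q)\le t-F_a(p)-\ell w_k\le t-\min_SF_a-\ell w_k<w_k=\alpha r_k.\qquad∎$$

**Lemma 7 (few points matter).** *Every cloud $S$ has a subset $S_k$ of at most $4d(2m+1)^db^{Dk}$ points such that $\min_{S_k}F_a=\min_SF_a$ for all addresses $a$ of length at most $k$.*

*Proof.* Call a level-$k$ cube *exposed* if it contains a minimizer over $S$ of some such $F_a$.

The $\ell_1$ distance to a cube is a sum of distances to intervals, and the grids are nested. Hence, on each level-$k$ cube, $F_a(p)-|p-o|$ is affine with gradient in $\alpha\{-m,\dots,m\}^d$. For each exposed cube $Q$ and each such gradient $v$, keep one minimizer of $|p-o|+\langle v,p\rangle$ on $S\cap Q$. The points kept preserve all the minima.

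The level-$k$ cubes form $b^{Dk}$ columns along the last coordinate. It suffices to show that each column has at most $4d$ exposed cubes.

Fix a column and one closed side of the hyperplane $\{p_d=o_d\}$. Among the points of $S$ in this part of the column, let $y$ be closest to the hyperplane. Any other such point $p$ satisfies, for every $a$,
$$F_a(p)-F_a(y)\ge\big(|p_d-y_d|-Dr_k\big)-\tfrac13\big(|p_d-y_d|+Dr_k\big).$$
A minimizer therefore has $|p_d-y_d|\le2Dr_k$. Its last coordinate lies in a fixed interval of length $2Dr_k$ with endpoint $y_d$, which meets at most $2D+2=2d$ cubes of the column. The two sides together give $4d$. ∎

Let $N_k(S)$ be the number of values taken by $A_k(S,\cdot)$ on $I$, summed over the $G$ sweeps. In particular $N_0(S)=G$. Let $\Gamma_m=(r_m\mathbb Z)^d\cap[0,1]^d$.

**Lemma 8 (few changes of winner).** *The rankings can be chosen so that $N_k(S)\le CG/w_k$ for all $k\le m$ and all nonempty $S\subseteq\Gamma_m$ with $|S|\le2\nu$.*

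*Proof.* Choose all rankings independently and uniformly at random. First fix $S$ and $k\ge1$.

A *phase* is a triple $(g,a,\ell)$ such that, at some time in sweep $g$, we have $A_{k-1}(S,t)=a$ and the next integer is $\ell$. By monotonicity these times form an interval. Let $P_k(S)$ be the number of phases. By Lemma 6(i), an address $a$ that wins on a time interval of length $L$ gives at most $L/w_k+2$ phases. Since $I$ has length $3$,
$$P_k(S)\le2N_{k-1}(S)+3G/w_k. \tag{6}$$

Call $Q$ a *candidate* of a phase if some $p\in S$ affords $(a,(\ell,Q))$ during that phase. By Lemma 6(ii), $p$ is within $r_k$ of $Q$. If $k\ge2$, the same lemma at level $k-1$ puts $p$ within $r_{k-1}$ of the last cube of $a$. All candidates then lie in one cube of side $(3b+4)r_k$. So a phase has at most $(3b+4)^d$ candidates. This also holds for $k=1$, where there are only $b^d$ cubes.

Condition on all rankings of levels below $k$. This fixes the phases and their candidates. List the candidates of a phase by increasing $\min_SF_{(a,(\ell,Q))}$, breaking ties in a fixed way. At any time in the phase, the affordable candidates form an initial segment of the list, and the winner is the highest of them under $\pi_{a,\ell}$. Thus every winner is a *record*: it outranks all earlier entries.

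In a uniformly ranked list of $u$ entries, the events that entry $i$ is a record are independent, with probabilities $1/i$ [13]. The number $R$ of records therefore satisfies
$$\mathbb E\,2^R=\prod_{i=1}^u(1+1/i)=u+1\le2^\beta .$$
Different phases use independent rankings, and $N_k(S)$ is at most the total number of records. Hence $\mathbb E\,2^{N_k(S)-\beta P_k(S)}\le1$. By Markov's inequality, for every $s>0$,
$$\Pr\big[N_k(S)>\beta P_k(S)+s\big]\le2^{-s}. \tag{7}$$

We now pass to all clouds. Put
$$V_k=\min\{2\nu,\ 4d(2m+1)^db^{Dk}\},\qquad s_k=V_k\log_2|\Gamma_m|+k .$$
The grid has at most $|\Gamma_m|^{V_k}$ nonempty subsets of size at most $V_k$. Since $\sum_{k=1}^m2^{-k}<1$, (7) shows that some choice of rankings satisfies
$$N_k(S)\le\beta P_k(S)+s_k \tag{8}$$
for every $k$ and every such subset.

Given the rankings, $N_k(S)$ and $P_k(S)$ depend only on the numbers $\min_SF_a$ for addresses of length at most $k$. By Lemma 7, (8) therefore holds for every nonempty $S\subseteq\Gamma_m$ with $|S|\le2\nu$.

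The inequalities $\min(x,y)\le x^{1-1/D}y^{1/D}$ and $d/D\le2$ give
$$V_k\le C\nu^{1-1/D}m^2b^k\le CGb^k .$$
Also $\log_2|\Gamma_m|\le Cm$ and $1/w_k=3mb^k$, so $s_k\le CG/w_k$. Combining (6) and (8) with $2\beta/b\le1/2$ yields
$$w_kN_k(S)\le\tfrac12\,w_{k-1}N_{k-1}(S)+CG .$$
Since $w_0N_0(S)\le G$, the lemma follows by induction. ∎

**Proof of (a).** Let $d_H(S,T)\le\delta$, and fix any choice of maximizers. Keep in each cloud only its own chosen maximizers and a nearest neighbor of each chosen maximizer of the other cloud. The chosen points remain maximizers, and the Hausdorff distance remains at most $\delta$. We may therefore assume that $|S|\le\min(n,2K)\le2\nu$.

Round $S$ to a cloud $S^*\subseteq\Gamma_m$. Both $S$ and $T$ are within $\zeta=\delta+dr_m$ of $S^*$. Put $\Delta=2(\zeta+\eta)$. Then $\Delta\le(2d+4)\varepsilon\le1$, so every window $[t_j-\Delta,t_j+\Delta]$ lies in $I$.

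Call neuron $j$ *$k$-steady* if, in its sweep, $A_k(S^*,\cdot)$ has a constant value $a$ on its window. Every neuron is $0$-steady. The addresses with prefix $a$ form an interval of the order. By Lemma 5, the addresses of $x_j(S)$ and $x_j(T)$ at time $t_j+2\eta$ then both have prefix $a$. For $k\ge1$, Lemma 6(ii) applied to singletons puts both points within $r_k$ of the same level-$k$ cube. So for a $k$-steady neuron,
$$|x_j(S)-x_j(T)|\le(d+2)r_k. \tag{9}$$
This bound is trivially true for $k=0$.

The monotone functions $A_k(S^*,\cdot)$ have at most $N_k(S^*)$ jumps in total. Neurons of the same sweep are spaced $G/K$ apart in time, so each jump lies in at most $1+2\Delta K/G$ of their windows. By Lemma 8, the fraction of neurons that are not $k$-steady is at most
$$\frac{N_k(S^*)}{K}\Big(1+\frac{2\Delta K}{G}\Big)\le\frac{C}{w_k}\Big(\frac GK+\Delta\Big).$$

Apply (9) to each neuron at the last level where it is steady. Since $r_{k-1}/w_k=3mb$,
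$$\frac1K\sum_j|x_j(S)-x_j(T)|\le Cr_m+C\sum_{k=1}^m\frac{r_{k-1}}{w_k}\Big(\frac GK+\Delta\Big)\le C\varepsilon+Cm^2\Big(\frac GK+\Delta\Big).$$
Finally, $G/K\le2m^2\varphi$, $\Delta\le C\varepsilon$ and $m\le C\log(2+1/\varepsilon)$. This proves (a).

**Proof of (b).** Let $p=x_j(S)$, let $y\in S$ be nearest to $o$, and let $a=A_m(\{p\},t_j+2\eta)$. Suppose that $F_a(y)+w_m\le t_j-2\eta$. Then at time $t_j-2\eta$ the point $y$ affords the larger address obtained from $a$ by adding one to $\ell_m$. By (5) this gives $h_j(y)>h_j(p)$, which is impossible.

Since $F_a(p)\le t_j+2\eta$, it follows that
$$-4\eta-w_m<F_a(y)-F_a(p)\le|y-o|-|p-o|+\tfrac13|p-y|\le\tfrac43|y-o|-\tfrac23|p-o| .$$
Hence $|p-o|\le2|y-o|+6\eta+\frac32w_m\le2\operatorname{dist}(o,S)+7\varepsilon$. ∎

## F. Proof of Proposition 4 (Sec 5)

Distances in this proof are Euclidean until the last step. We may write $h_j(p)=\langle\theta_j,p\rangle$ with unit vectors $\theta_j$. Put $\rho=\sqrt{\delta/(32d)}\le1/8$.

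Let $Z$ be a maximal $\rho$-separated subset of the unit sphere. It is $\rho$-dense and has at most $C\rho^{-D}$ points. Rotate it so that no neuron has a tie on $Z$.

For each $j$, one point of $Z$ is within $\rho$ of $\theta_j$. A different point of $Z$ is within $\rho$ of a unit vector at distance $3\rho$ from $\theta_j$. Both are within $4\rho$ of $\theta_j$. So the best point $z_j$ and the second best point $z'_j$ of neuron $j$ have values at least $1-8\rho^2$.

Form a random cloud by *raising* each point of $Z$ independently with probability $1/2$, where raising means multiplying by $1+16\rho^2$. If $z_j$ is raised, it wins. If $z'_j$ is raised and $z_j$ is not, then $z'_j$ wins: it is the best raised point, and it beats all the others because $(1+16\rho^2)(1-8\rho^2)>1$.

Draw two such clouds independently. With probability at least $1/8$, neuron $j$ selects the raised $z_j$ in the first and the raised $z'_j$ in the second. These points are at least $\rho$ apart. Some pair of clouds therefore has mean displacement at least $\rho/8$.

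Scale this pair by $1/4$ and translate it to the center of the cube. In the $\ell_1$ norm, its Hausdorff distance is at most $4\sqrt d\,\rho^2\le\delta$, and its mean displacement is at least $\rho/32\ge c\sqrt\delta$. ∎
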